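# Matrix Completion with Hierarchical Graph Side Information: A Computational Threshold at Rank $\frac13\log_2 m$

Claude

*Autonomous unpublished manuscript*

## Abstract

Elmahdy, Ahn, Suh and Mohajer showed that an XOR relation among the rating vectors of three user groups lowers the sample complexity of matrix completion, and that an efficient algorithm realizes the whole gain. We determine how far this extends when a cluster has rank $r$ and $2^r-1$ groups. Let there be $m$ items, let $r=\rho\log_2 m$ with $\rho<1$, and suppose that the social graph reveals the groups. Without computational constraints, the sample complexity is $\Theta(m\log m)$. For $\rho<1/3$, we give a polynomial-time algorithm whose error probability is within $o(1)$ of the minimax value at every sampling rate. For $\rho>1/3$, we prove that polynomials of degree $m^{\Omega(1)}$ cannot predict even one rating from $m^{\min\{\rho+2/3,\;1+\rho/2\}-\epsilon}$ observations. This exponent is exact for $\rho\le 6/7$, where it is attained both by constant-degree polynomials and by a polynomial-time algorithm for exact recovery.

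## 1 Introduction

A social graph can tell a recommender system which users have the same taste, so that their ratings can be pooled [3, 4, 5]. Elmahdy et al. [1] found a second source of savings. In their model a cluster consists of three groups, with rating vectors $v_1$, $v_2$ and $v_1\oplus v_2$, so the ratings of one group carry information about the others. They computed the optimal sample complexity and attained it in polynomial time.

The savings grow with the rank. If a cluster contains all $2^r-1$ nonzero combinations of $r$ basis vectors, then $r$ bits per item determine the ratings of exponentially many groups. But a new task also appears. The graph identifies the groups without saying which combination belongs to which group. With three groups the question never arises, since each vector is the sum of the other two. We show that this task sets the limit on efficient completion.

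**Contributions:** Our main result is a lower bound against low-degree polynomial estimators. Once the rank exceeds $(\frac13+\epsilon)\log_2m$, they need polynomially more samples than the information-theoretic optimum, however good the graph is. Below $(\frac13-\epsilon)\log_2m$ there is no loss, even in the leading constant. We also find the exact low-degree sample exponent up to rank $\frac67\log_2m$, and match it with an efficient algorithm.

**Related works:** The closest works are [1] and its extension [2]. Both keep the rank and the number of groups constant, and neither gives a computational lower bound. Rank minimization over finite fields is studied information-theoretically in [6] and through belief propagation in [7]. Saunderson, Fazel and Hassibi [8] complete matrices over $\mathbb F_2$ by inferring low-weight linear relations. Our triple test is a noisy instance of their idea.

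We use the low-degree estimation framework of Schramm and Wein [9]; see also [10]. It has located new thresholds in block models with many communities [11, 12]. Even, Giraud and Verzelen [13] extended it to hidden permutations, with applications to feature matching, seriation and clustering. In our problem the permuted labels also satisfy linear relations, which govern the size of the cumulants. We handle them by combining a cluster expansion [14] with a variant of the ear decomposition of a connected matroid. Treating moments as rational functions of the inverse dimension is inspired by [15].

**Notations:** We write $[n]=\{1,\dots,n\}$, and $\kappa(\cdot)$ for the joint cumulant. Sets are identified with their indicator vectors over $\mathbb F_2$, and $\operatorname{rk}$ is rank over $\mathbb F_2$. For variables $y_x$, we put $y^S=\prod_{x\in S}y_x$. The order of vanishing of a rational function $f$ at $0$ is $\operatorname{ord}f$, with $\operatorname{ord}0=\infty$.

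## 2 Problem Formulation

**Setting:** There are $n$ users and $m$ items. Put $N=2^r$ and $g=N-1$. The users form two clusters, each split into $g$ groups of size $k=n/(2g)$. Users in a group share a rating vector. The vectors $v_1,\dots,v_g$ of a cluster are the nonzero elements of an $r$-dimensional subspace of $\mathbb F_2^m$, in unknown order. The case $r=2$ is the model of [1].

Let $\mathcal M^{(\delta)}$ be the set of such matrices in which any two groups disagree on at least $\delta m$ items. Every nonzero vector of either subspace then has weight at least $\delta m$. Within a cluster, we write the rating of group $i$ on item $j$ as a sign,
$$X_{ij}=(-1)^{u_i\cdot w_j}.$$
Here the *labels* $u_1,\dots,u_g$ enumerate $\mathbb F_2^r\setminus\{0\}$, and $w_j\in\mathbb F_2^r$ is the *feature* of item $j$. We call the pair $(i,j)$ a *cell*.

**Problem of interest:** Each user–item entry is observed independently with probability $p$, and each observed sign is flipped independently with probability $\theta$. Let $\Omega$ be the set of observed positions, and put
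$$s=\frac{np}{2},\qquad \lambda=\frac sg=kp,\qquad \eta=1-2\theta .$$
Thus $s$ is the expected number of observations per item in a cluster, and the sample complexity is $2ms$.

The graph follows the hierarchical block model of [1], with edge probabilities $\alpha$ within groups, $\beta$ between groups of a cluster, and $\gamma$ between clusters. We work in the *perfect clustering/grouping regime*, where the gain from the XOR relation arises in [1]. Formally, the estimator is given the partition into clusters and groups. Our lower bounds therefore hold for every $(\alpha,\beta,\gamma)$. Our upper bounds apply whenever the partition can be recovered from the graph.

**Performance metric:** For exact recovery we use $P_e^{(\delta)}(\psi)=\max_{M\in\mathcal M^{(\delta)}}\mathbb P[\psi\ne M]$.

For low-degree estimation we use the following prior, independently in the two clusters. The labels are in uniformly random order, and the features are independent and uniform on $\mathbb F_2^r\setminus\{0\}$. By Hoeffding's inequality, the matrix lies in $\mathcal M^{(\delta)}$ with probability $1-o(1)$. Define
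$$\mathrm{MMSE}_{\le D}=\inf_f\ \mathbb E\,(f-X_{11})^2 .$$
The infimum is over real polynomials of degree at most $D$ in the observed signs. Their coefficients may depend arbitrarily on $\Omega$, the graph and the partition. The estimator $f=0$ has error $1$.

## 3 Optimal Sample Complexity

Throughout, $\delta,\theta\in(0,\frac12)$ and $\rho\in(0,1)$ are constants, and $r=(\rho+o(1))\log_2m$. We begin with the benchmark for unrestricted estimators.

**Proposition 1.** *There is a constant $C$ such that $\inf_\psi P_e^{(\delta)}(\psi)\to0$ if $s\ge C\log m$. If $s\le\frac12\log m$, then $\inf_\psi P_e^{(\delta)}(\psi)\to1$.*

Now define
$$e(\rho)=\begin{cases}0,&\rho\le\frac13,\\ \rho-\frac13,&\frac13\le\rho\le\frac23,\\ \rho/2,&\rho\ge\frac23,\end{cases}\qquad\qquad \bar e(\rho)=\max\Big\{e(\rho),\ \frac{5\rho}3-1\Big\}.$$
The two exponents coincide for $\rho\le6/7$.

**Theorem 1 (Low-degree limits).** *Fix $\epsilon\in(0,1)$. If $s\ge m^{\bar e(\rho)+\epsilon}$, then $\mathrm{MMSE}_{\le D}\to0$ for some constant $D$. Conversely, if $\rho>1/3$ and $s\le m^{e(\rho)-\epsilon}$, then $\mathrm{MMSE}_{\le D}\to1$ for all $D\le m^{\epsilon/25}$. More precisely, whenever $m\le N^3$ and $(2D+2)^2\le N$,*
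$$\mathrm{MMSE}_{\le D}\ \ge\ 1-\frac1{g^2}-2(2D+2)^{24}\,\frac{\eta^2}{1-\eta^2}\cdot\frac{s\,\max\{m^{1/3},N^{1/2}\}}{g}.\tag{1}$$

*Proof.* We give an outline here and the complete proof in the supplementary material. For achievability, we implement the tests of Section 4 by polynomials. For the converse, we bound the predictive power of polynomials by a sum of squared cumulants. Each cumulant is a rational function of $z=1/N$, so its size is controlled by its order of vanishing at $0$. We bound this order by building up a connected family of parity checks one ear at a time. ∎

**Theorem 2 (Guarantees of the proposed algorithm).** *The algorithm $\widehat\psi$ of Section 4 runs in polynomial time and satisfies the following.*

*(a) If $\rho<1/3$, then $P_e^{(\delta)}(\widehat\psi)\le\inf_\psi P_e^{(\delta)}(\psi)+o(1)$ for every $p=p(m)$.*

*(b) There is a constant $C$ such that $P_e^{(\delta)}(\widehat\psi)\to0$ whenever $s\ge C\max\{\log m,\min\{s_1,s_2\}\}$, where*
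$$s_1=g\Big(\frac{\log m}m\Big)^{1/3},\qquad s_2=\sqrt{g\log m}+\frac{g^{5/3}(\log m)^{1/3}}m .$$

In particular, $m^{1+\bar e(\rho)+o(1)}$ samples suffice for exact recovery in polynomial time. An estimator that ignores the linear relations must observe every cell, and so needs $s$ of order at least $g$. We measure the gain against this baseline, up to factors $m^{o(1)}$.

**Remark 1 (Information-limited regime).** For $\rho<1/3$, the algorithm attains the optimal sample complexity, including its leading constant. The full gain $g$ is available efficiently.

**Remark 2 (Triple-limited regime).** For $1/3<\rho\le2/3$, the statistical gain is still $g$, but the low-degree gain stays at $m^{1/3}$. The threshold $m\lambda^3\approx1$ is the point at which three given groups begin to have rated a common item. If the labels were supplied, Phase 4 below would succeed with $O(m\log m)$ samples. The whole gap is therefore due to the unknown order of the groups.

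**Remark 3 (Item-limited regime).** For $2/3\le\rho\le6/7$, it is cheaper to find items with equal features first. The threshold $g\lambda^2\approx1$ is the point at which two given items begin to have been rated by a common group. The gain is $\sqrt g$.

**Remark 4 (Scope).** Theorem 1 is unconditional, but it concerns polynomial estimators. Such bounds are standard evidence of computational hardness. They do not prove it, and general conjectures to that effect have counterexamples [16]. For $6/7<\rho<1$, we only show that the exponent lies between $\rho/2$ and $5\rho/3-1$.

## 4 Proposed Algorithm

### 4.1 Algorithm Description

**Phase 1 (Recovery of Clusters and Groups):** Obtain the partition from the graph by any exact method. For example, let $\alpha>\beta>\gamma$ be constants and $g=o(\sqrt{n/\log n})$. Counting common neighbors then suffices, since the means for the three types of user pairs differ by at least a constant times $k$, while all fluctuations are $O(\sqrt{n\log n})$.

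The remaining phases treat each cluster separately. Let $B_{ij}$ be the first observed sign in cell $(i,j)$, or $0$ if there is none. Given the matrix, these variables are independent, with
$$q:=\mathbb P[B_{ij}\ne0]=1-(1-p)^k\ge\tfrac12\min\{\lambda,1\},\qquad \mathbb EB_{ij}=q\eta X_{ij}.$$

**Phase 2 (Pooling of Identical Items):** This phase is used only if $\rho>1/3$ and $s_2<s_1$. Join items $j\neq j'$ when
$$S_2(j,j')=\sum_iB_{ij}B_{ij'}\ \ge\ g(q\eta)^2/2 .$$
Cut each connected component into bundles of $h=\lfloor\delta m/(2N)\rfloor$ items, in index order, and set the remainders aside. In Phase 3, treat each bundle as one item, using the first observed sign of each group in that bundle.

**Phase 3 (Recovery of Labels):** For each pair of groups $i\ne i'$, declare their sum to be the group $i''\notin\{i,i'\}$ that maximizes
$$S_3(i,i',i'')=\sum_jB_{ij}B_{i'j}B_{i''j}.$$
Choose a basis greedily from this addition table, and label each group by its coordinates. If the table is inconsistent, report failure.

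**Phase 4 (Recovery of Rating Vectors):** For each item, choose the feature in $\mathbb F_2^r$ that agrees with the largest number of its observed ratings. Break ties uniformly at random.

Among Phases 2–4, only Phase 2 uses the values of $p$, $\theta$ and $\delta$.

### 4.2 Computational Complexity

Counting common neighbors takes $O(n^3)$ time. Phases 2 and 3 take $O(gm^2)$ and $O(g^3m)$ time. Reading the input and running Phase 4 with the fast Walsh–Hadamard transform take $O(nm+mN\log N)$ time.

## Broader Impact

This work is theoretical. It suggests that accurate knowledge of user communities may not be enough to exploit the relations between them. It should not be read as a privacy guarantee for unobserved ratings.

## References

[1] A. Elmahdy, J. Ahn, C. Suh, S. Mohajer. Matrix completion with hierarchical graph side information. NeurIPS, 2020. arXiv:2201.01728.

[2] J. Ahn, A. Elmahdy, S. Mohajer, C. Suh. On the fundamental limits of matrix completion: Leveraging hierarchical similarity graphs. arXiv:2109.05408.

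[3] K. Ahn, K. Lee, H. Cha, C. Suh. Binary rating estimation with graph side information. NeurIPS, 2018.

[4] J. Yoon, K. Lee, C. Suh. On the joint recovery of community structure and community features. Allerton, 2018.

[5] Q. Zhang, V. Y. F. Tan, C. Suh. Community detection and matrix completion with social and item similarity graphs. IEEE Trans. Signal Process., 2021.

[6] V. Y. F. Tan, L. Balzano, S. C. Draper. Rank minimization over finite fields: Fundamental limits and coding-theoretic interpretations. IEEE Trans. Inf. Theory, 2012.

[7] M. Soleymani, Q. Liu, H. Mahdavifar, L. Balzano. Matrix completion over finite fields: Bounds and belief propagation algorithms. arXiv:2308.11078.

[8] J. Saunderson, M. Fazel, B. Hassibi. Simple algorithms and guarantees for low rank matrix completion over $\mathbb F_2$. ISIT, 2016.

[9] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

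[10] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.

[11] B. Chin, E. Mossel, Y. Sohn, A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

[12] A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.

[13] B. Even, C. Giraud, N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946.

[14] A. D. Scott, A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. J. Stat. Phys., 2005.

[15] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

[16] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

[17] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci., 1993.

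# Supplementary Material

## S1 List of Underlying Assumptions

- $m\to\infty$ and $N=m^{\rho+o(1)}$. In particular, $N\le m$ for large $m$.
- $n$ is any positive multiple of $2g$.
- Positive constants $c$ and $C$ may depend on $\rho,\delta,\theta,\epsilon$, and may change from line to line.

We argue for one cluster; the other is treated identically. We use two standard bounds.

First, let $S$ be a sum of independent terms in $[-1,1]$ with total variance at most $V$. Bernstein's inequality gives
$$\mathbb P[|S-\mathbb ES|\ge tV]\le2e^{-t^2V/4}\qquad(0<t\le1).\tag{2}$$

Second, put $I=(\sqrt{1-\theta}-\sqrt\theta)^2$. By the Chernoff bound, a candidate that differs from the truth in $d$ user–item entries fits the observations at least as well with probability at most
$$(1-pI)^d\le e^{-pId}.\tag{3}$$

## S2 Proof of Theorem 1

### S2.1 Achievability proof

All estimates in this subsection hold with probability $1-m^{-\omega(1)}$, and hence simultaneously over polynomially many indices.

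Call a random variable *computable* if, for every $C$, it is within $m^{-C}$ of a constant-degree polynomial in $B$ whose coefficients are bounded by $m^{O(1)}$. This property is preserved by products of constantly many factors and by sums of polynomially many terms with uniform constants. A $\{0,1\}$-valued variable is computable as soon as it has such an approximation with error $m^{-c}$: compose the approximation with $t\mapsto1-(1-t^K)^K$ for a large constant $K$.

**Step 1: the indicator $J=\mathbb 1[u_i+u_{i'}+u_{i''}=0]$ is computable for distinct groups.**

Suppose first that $\rho\le2/3$, so that $mq^3\ge m^c$. Given the labels, $S_3$ has independent terms, mean $m(q\eta)^3(J+O(1/g))$ and variance at most $mq^3$. By (2), $S_3/(m(q\eta)^3)=J+O(m^{-c})$.

Now suppose that $\rho>2/3$, and put $\mu=qm/g$. The hypothesis on $s$ gives
$$gq^2\ge m^c,\qquad g\min\{1,\mu\}^3\ge m^c .$$
Given the matrix, $S_2(j,j')$ has mean $g(q\eta)^2$ if $w_j=w_{j'}$, and mean $-(q\eta)^2$ otherwise. Its variance is at most $gq^2$. By (2), $\mathbb 1[w_j=w_{j'}]$ is computable. Hence so is
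$$\sum_{j,j',j''}\mathbb 1[w_j=w_{j'}=w_{j''}]\,B_{ij}B_{i'j'}B_{i''j''}=\sum_{w\ne0}F_{iw}F_{i'w}F_{i''w},\qquad F_{iw}=\sum_{j:\,w_j=w}B_{ij}.$$

Since $\rho<1$, every nonzero feature occurs $(1+O(m^{-c}))m/g$ times. Condition on such a matrix. The $g$ summands on the right are independent, with total mean $g(\eta\mu)^3(J+O(m^{-c}))$. Each has second moment $O((\mu+\mu^2)^3)$. By the binomial tail bound, each is at most $(1+\mu)^3\log^6m$ in absolute value with probability $1-m^{-\omega(1)}$. After truncation at this level, Bernstein's inequality bounds the deviation of the sum by
$$m^{o(1)}\Big(\sqrt{g(\mu+\mu^2)^3}+(1+\mu)^3\Big)\le m^{-c}g\mu^3 .$$
So $J$ is computable in this case too.

**Step 2: prediction.** Adjoin an index $0$ with $u_0=0$. Every indicator $\mathbb 1[u_i+u_{i'}=u_{i''}]$ is computable, since the cases not covered by Step 1 are deterministic. Summing over the indices of the partial sums shows that $\mathbb 1[u_{i_1}+\dots+u_{i_K}=u_1]$ is computable for every constant $K$. Therefore the following is computable:
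$$f=\frac N{(gq\eta)^K}\sum_{i_1,\dots,i_K\in[g]}\mathbb 1[u_{i_1}+\dots+u_{i_K}=u_1]\,B_{i_11}\cdots B_{i_K1}.$$
Fourier inversion gives
$$f=\sum_{w\in\mathbb F_2^r}(-1)^{u_1\cdot w}G(w)^K,\qquad G(w)=\frac1{gq\eta}\sum_iB_{i1}(-1)^{u_i\cdot w}.$$
Since $gq\ge m^c$, (2) gives $G(w)=\mathbb 1[w=w_1]+O(m^{-c})$ for all $w$. For large $K$ we obtain $f=X_{11}+o(1)$. The polynomial approximating $f$ is always bounded by $m^{O(1)}$, so the exceptional event contributes $o(1)$ to its mean squared error. ∎

### S2.2 Converse proof

For a list $H$ of cells, with repetitions allowed, write $\kappa_H=\kappa(X_x:x\in H)$. The proof uses two lemmas, both proved in Appendix A. The first is the Schramm–Wein bound [9], adapted to our channel.

**Lemma 1.** *With $\lambda'=\lambda\eta^2/(1-\eta^2)$,*
$$1-\mathrm{MMSE}_{\le D}\le\sum_{d=0}^D(\lambda')^d\sum_{x_1,\dots,x_d\in[g]\times[m]}\kappa_{((1,1),x_1,\dots,x_d)}^2 .$$

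**Lemma 2.** *Let $H$ have length $\ell$ and meet $a$ groups and $b$ items. If $N\ge4\ell^2$ and $\tau\in[\frac12,1]$, then*
$$\kappa_H^2\le(2^{12}\ell^{10})^\ell\,N^{-\Psi(H)},\qquad\text{where }\ \Psi(H)=a+3\tau(b-1)-\tau\ell .$$

Put $L=\max\{m^{1/3},N^{1/2}\}$, and define $\tau$ by $L=N^\tau$. Since $m\le N^3$, we have $\tau\in[\frac12,1]$.

The term $d=0$ in Lemma 1 is $(\mathbb EX_{11})^2=g^{-2}$. For $d\ge1$, let $\ell=d+1$. The number of lists with given $(a,b)$ is at most
$$g^{a-1}m^{b-1}\ell^{2d}\le N^{a-1}L^{3(b-1)}\ell^{2d}.$$
There are at most $\ell^2$ pairs $(a,b)$, and $N^{-\Psi(H)}=N^{-a}L^{\ell-3(b-1)}$. By Lemma 2, the $d$-th term is at most
$$(\lambda')^d(2\ell)^{12\ell}\,\frac{L^{d+1}}N\le\zeta^d,\qquad\zeta:=(2D+2)^{24}\lambda'L,$$
where we used $L\le N$ and $\ell\le2d$. If $\zeta\le\frac12$, summing over $d$ gives (1). If $\zeta>\frac12$, then (1) is trivial.

Finally, let $\rho>1/3$, $s\le m^{e(\rho)-\epsilon}$ and $D\le m^{\epsilon/25}$. The conditions of (1) hold for large $m$, and $\lambda'L\le m^{-\epsilon+o(1)}$. Hence $\zeta\to0$. ∎

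## S3 Proof of Theorem 2

**Phase 3 without pooling.** Fix $M\in\mathcal M^{(\delta)}$. The statistic $S_3(i,i',i'')$ has mean $m(q\eta)^3$ if $v_i+v_{i'}+v_{i''}=0$. Otherwise this vector has weight at least $\delta m$, and the mean is at most $(1-2\delta)m(q\eta)^3$. The variance is at most $mq^3$.

Apply (2) with $t=\delta\eta^3$, and take a union bound over triples. The entire addition table is correct with probability $1-o(1)$, provided that
$$mq^3\ge C\log m.\tag{4}$$
This holds when $s\ge Cs_1$. A correct table determines the labels up to an invertible linear map, which does not change the set of candidate columns in Phase 4.

**Phases 2 and 3 with pooling.** Let $s\ge Cs_2$. Then $gq^2\ge C\log m$. The means of $S_2$ were computed in S2.1, and (2) with $t=\eta^2/2$ shows that Phase 2 finds exactly the classes of equal features with probability $1-o(1)$. It is therefore enough to analyze Phase 3 on the bundles formed from the true classes. These depend only on $M$.

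Fewer than $Nh\le\delta m/2$ items are set aside. The number $m'$ of bundles thus satisfies $N\le m'\le m/h$. Every nonzero vector of the subspace equals $1$ on at least $\delta m/(2h)\ge\delta m'/2$ bundles. A group is observed in a bundle with probability $q'\ge\frac12\min\{\lambda h,1\}$, and the second term of $s_2$ ensures that $m'(q')^3\ge C\log m$. The preceding argument now applies with $(m',q',\delta/2)$ in place of $(m,q,\delta)$.

**Phase 4.** Let $P^\circ$ be the probability that Phase 4, run with the true labels, errs in at least one cluster. It does not depend on $M$, because the code is linear, the channel is symmetric and the groups have equal size. Whenever the labels are recovered with probability $1-o(1)$, we have
$$P_e^{(\delta)}(\widehat\psi)\le P^\circ+o(1).\tag{5}$$
A wrong feature changes the ratings of $N/2$ groups, and hence of at least $n/4$ users. By (3), $P^\circ\le2mNe^{-sI/2}$, which tends to $0$ for $s\ge5I^{-1}\log m$. This proves (b).

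For (a), fix the labels and draw the features independently and uniformly from $\mathbb F_2^r$. Phase 4 with the true labels is Bayes optimal for this prior, and the prior gives mass $1-o(1)$ to $\mathcal M^{(\delta)}$. Thus
$$\inf_\psi P_e^{(\delta)}(\psi)\ge P^\circ-o(1).\tag{6}$$
If $\rho<1/3$ and $s\ge\frac12\log m$, then (4) holds, and (a) follows from (5) and (6).

If $s\le\frac12\log m$, then $p\to0$. Each item is then unobserved in the first cluster, independently, with probability $(1-p)^{n/2}\ge m^{-1/2-o(1)}$. Such an item exists with probability $1-o(1)$, and Phase 4 guesses its feature with probability $1/N$. So $P^\circ\to1$, and (a) follows from (6). ∎

## S4 Proof of Proposition 1

The last paragraph of S3 holds for every $\rho$ and proves the converse. For achievability, use maximum likelihood in each cluster, over all orderings of all $r$-dimensional subspaces with minimum weight at least $\delta m$.

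Let $(v_i)$ be the truth, with span $\mathcal V$. Let $(v_i')$ be a different candidate, with span $\mathcal V'$, that differs from the truth in $tg$ cells. We claim that $t\ge\delta/6$, and that at most $m^{Ct}$ candidates have a given value of $t$. The proof is a self-correction argument in the spirit of [17].

Call group $i$ *bad* if $v_i$ and $v_i'$ are at distance at least $\delta m/6$, and *good* otherwise. Since $g\le m$, at most $6t/\delta$ groups are bad. If more than $g/4$ are bad, then $t\ge\delta m/24$. The total number of candidates is at most $N^{g+m}\le m^{2m}$, which is then at most $m^{Ct}$.

Otherwise the good vectors make up more than half of $\mathcal V$, so every $v\in\mathcal V$ is a sum of two of them. Hence $v$ is at distance less than $\delta m/3$ from a vector $\Lambda(v)\in\mathcal V'$, which is necessarily unique. The vector $\Lambda(v)+\Lambda(\tilde v)+\Lambda(v+\tilde v)$ has weight less than $\delta m$, so it is zero. Thus $\Lambda$ is linear. It is injective by the minimum weight condition, hence bijective, and $\Lambda(v_i)=v_i'$ for good $i$.

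For each item $j$, consider the linear functional $v\mapsto\Lambda(v)(j)+v(j)$. If it is nonzero, it equals $1$ on at least $N/2-g/4\ge g/4$ good vectors. So at most $4t$ of these functionals are nonzero. The candidate is determined by the nonzero functionals together with the vectors $\Lambda^{-1}(v_i')$ for bad $i$. This leaves at most
$$(mN+1)^{4t}(g^2+1)^{6t/\delta}\le m^{Ct}$$
candidates. There is at least one bad group or one nonzero functional, so $t\ge\delta/6$. The claim follows.

By (3), each such candidate ties or beats the truth with probability at most $e^{-sIt}$. There are at most $m^2$ values of $t$. The union bound is therefore $O(1/m)$ once $sI\ge(C+18/\delta)\log m$. ∎

## A Proofs of Lemmas for the Converse Proof of Theorem 1

### A.1 Proof of Lemma 1

Fix the partition. Condition on $\Omega$, the graph and all data of the other cluster; these are independent of $X$. For an observed user–item position $x$ of our cluster, let $Z_x$ be the observed sign and $X_x$ the true sign. Put
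$$\xi_x=\frac{Z_x-\eta X_x}{\sqrt{1-\eta^2}} .$$
Given $X$, the $\xi_x$ are independent, with mean $0$ and variance $1$. Hence the products $\xi^S$ are orthonormal, and for sets $S,U$ of observed positions,
$$\mathbb E[Z^U\xi^S]=\mathbb 1[S\subseteq U]\,(1-\eta^2)^{|S|/2}\,\eta^{|U\setminus S|}\,\mathbb EX^{U\setminus S}.$$
Define
$$\Gamma=\sum_{|S|\le D}\Big(\frac\eta{\sqrt{1-\eta^2}}\Big)^{|S|}\kappa\big(X_{11},(X_x)_{x\in S}\big)\,\xi^S .$$
For $|U|\le D$, the moment–cumulant recursion gives
$$\mathbb E[Z^U\Gamma]=\eta^{|U|}\sum_{S\subseteq U}\kappa\big(X_{11},(X_x)_{x\in S}\big)\,\mathbb EX^{U\setminus S}=\eta^{|U|}\,\mathbb E[X_{11}X^U]=\mathbb E[Z^UX_{11}].$$
Since $Z_x^2=1$, these monomials span all polynomials $f$ of degree at most $D$. Therefore
$$\mathbb E(f-X_{11})^2=1+\mathbb Ef^2-2\,\mathbb E[f\Gamma]\ge1-\mathbb E\Gamma^2 .$$
Now expand $\mathbb E\Gamma^2$ by orthonormality and average over $\Omega$. A set of $d$ positions is observed with probability $p^d$, and each cell contains $k$ positions. Since $kp=\lambda$, the lemma follows. ∎

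### A.2 Moments as rational functions

Put $z=1/N$. For a set $T$ of groups, let
$$J_T=\mathbb 1\Big[\sum_{i\in T}u_i=0\Big],\qquad \varphi_T=\frac{J_T-z}{1-z}.$$
Averaging over a nonzero feature gives $\mathbb E[\prod_{i\in T}X_{ij}\mid u]=\varphi_T$. For a list $Q$ of cells, let $T_j(Q)$ be the set of groups $i$ such that $(i,j)$ occurs in $Q$ an odd number of times. The features are independent, so
$$\mathbb EX^Q=\mathbb E\prod_{j\text{ met by }Q}\varphi_{T_j(Q)}.\tag{7}$$

Consider $a$ groups, indexed by $[a]$, and let $\mathcal P$ be the family of subsets of $[a]$ of size one or two. If the labels were independent and uniform on $\mathbb F_2^r$, then $\prod_{T\in\mathcal A}J_T$ would have mean $z^{\operatorname{rk}\mathcal A}$ for any family $\mathcal A$ of subsets of $[a]$. Our labels have this law conditioned on $\prod_{P\in\mathcal P}(1-J_P)=1$. Hence
$$\mathbb E\prod_{T\in\mathcal A}J_T=\frac{R_{\mathcal A}(z)}{R_\varnothing(z)},\qquad R_{\mathcal A}(z)=\sum_{\mathcal F\subseteq\mathcal P}(-1)^{|\mathcal F|}z^{\operatorname{rk}(\mathcal A\cup\mathcal F)},\qquad R_\varnothing(z)=\prod_{i=1}^a(1-iz).\tag{8}$$
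For a fixed incidence pattern, all moments and cumulants are therefore rational functions of $z$, regular at $0$. An identity between them that holds at $z=2^{-r}$ for all large $r$ holds identically.

We will also use the pointwise identity
$$\prod_{P\in\mathcal P}(1-J_P)=\prod_{i=1}^a\Big(1-J_{\{i\}}-\sum_{i'<i}J_{\{i',i\}}\Big).$$
To check it, note that both sides are $1$ if the labels are distinct and nonzero. Otherwise the first label that is zero or repeated contributes a factor $0$ on the right. Expanding the right side shows that $R_{\mathcal A}$ is a signed sum of $(a+1)!$ powers of $z$. Consequently,
$$|R_{\mathcal A}(z)|\le(a+1)!\qquad\text{for complex }|z|\le1.\tag{9}$$

Two facts about formal logarithms are used below. First, $\kappa(W_1,\dots,W_t)$ is the coefficient of $y_1\cdots y_t$ in $\log\mathbb E\prod_j(1+y_jW_j)$. Second, suppose that a polynomial with constant term $1$ factors over two disjoint sets of variables once all other variables are set to zero. Then its logarithm has no monomial that is supported on their union and meets both sets.

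### A.3 Cumulants of parity checks

The next lemma is the core of the lower bound.

**Lemma 3.** *Let $T_1,\dots,T_t$ be sets of size at least $3$, not necessarily distinct, with union $[a]$ and $t\ge2$. Then*
$$4\operatorname{ord}\kappa(J_{T_1},\dots,J_{T_t})\ \ge\ 2a-2-\sum_{j=1}^t(|T_j|-3).$$

*Proof.* Let $\mathcal T$ be the indexed family $(T_j)$. Say that two of its members *clash* if their symmetric difference is a single point. Labels are nonzero, so two clashing checks cannot both hold. Thus $R_{\mathcal A}=0$ whenever $\mathcal A\subseteq\mathcal T$ contains a clashing pair.

**Step 1: expansion.** Introduce one variable for each member of $\mathcal T\sqcup\mathcal P$, and let
$$\Xi(y)=\sum_{\substack{\mathcal A\subseteq\mathcal T\sqcup\mathcal P\\ \text{clash-free}}}z^{\operatorname{rk}\mathcal A}\,y^{\mathcal A}.$$
By (8), setting $y_P=-1$ for all $P\in\mathcal P$ turns $\Xi$ into $R_\varnothing(z)\,\mathbb E\prod_j(1+y_jJ_{T_j})$.

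Since $\Xi-1$ is divisible by $z$, the series $\log\Xi=\sum_{l\ge1}(-1)^{l-1}(\Xi-1)^l/l$ is a power series in $z$ whose coefficients are polynomials in $y$. We may therefore make this substitution in $\log\Xi$, after which the cumulant is the coefficient of $y_1\cdots y_t$.

Suppose that the cumulant has finite order $\omega$. Then the coefficient of $z^\omega$ in $\log\Xi$ contains a monomial whose support $\mathcal W$ includes $\mathcal T$. This support has two properties.

1. $\mathcal W$ is a union of clash-free families $\mathcal A_1,\mathcal A_2,\dots$ with $\sum_l\operatorname{rk}\mathcal A_l=\omega$. This holds because the monomial occurs in a power of $\Xi-1$.
2. For every nonempty $\mathcal U\subsetneq\mathcal W$, either a member of $\mathcal U$ clashes with a member of $\mathcal W\setminus\mathcal U$, or the spans of these two families intersect nontrivially. Otherwise $\Xi$, restricted to the variables of $\mathcal W$, would factor over the two families.

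For $\mathcal U\subseteq\mathcal W$, let $a(\mathcal U)$ be the number of points it covers, and put
$$\omega(\mathcal U)=\sum_l\operatorname{rk}(\mathcal A_l\cap\mathcal U),\qquad \operatorname{ex}(\mathcal U)=\sum_{T\in\mathcal U}\max\{|T|-3,0\},$$
$$\Phi(\mathcal U)=4\omega(\mathcal U)+\operatorname{ex}(\mathcal U)-2a(\mathcal U).$$
The lemma asserts that $\Phi(\mathcal W)\ge-2$.

When $\mathcal U$ is enlarged, $\omega(\mathcal U)$ grows by at least as much as $\operatorname{rk}\mathcal U$. Indeed, a new member outside the span of $\mathcal U$ is also outside the span of $\mathcal A_l\cap\mathcal U$, for any $\mathcal A_l$ that contains it.

**Step 2: adding an ear.** We show that every nonempty $\mathcal U\subsetneq\mathcal W$ can be enlarged without decreasing $\Phi$. Call a point *new* if $\mathcal U$ does not cover it. An enlargement with no new points cannot decrease $\Phi$. By property 2, one of the following cases applies.

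*Case (i): some $T'\in\mathcal W\setminus\mathcal U$ clashes with a member of $\mathcal U$.* Add $T'$. It has at most one new point. If it has one, then the rank increases, and $\Phi$ grows by at least $4-2$.

*Case (ii): the two spans intersect nontrivially.* Choose a minimal $\mathcal E\subseteq\mathcal W\setminus\mathcal U$ whose sum $\sigma$ is a nonzero vector in the span of $\mathcal U$, and add $\mathcal E$.

No nonempty proper subfamily of $\mathcal E$ has its sum in that span. A nonzero sum would contradict minimality directly, and a zero sum would do so through the complementary subfamily. The rank therefore increases by $|\mathcal E|-1$.

Let $\nu$ be the number of new points, and assume $\nu>0$. Since $\sigma$ contains no new point, each new point lies in at least two members of $\mathcal E$. Hence $|\mathcal E|\ge2$ and
$$2\nu+|\sigma|\le\sum_{T\in\mathcal E}|T|\le3|\mathcal E|+\operatorname{ex}(\mathcal E).\tag{10}$$
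The change in $\Phi$ is thus at least
$$4(|\mathcal E|-1)+\operatorname{ex}(\mathcal E)-2\nu\ \ge\ |\mathcal E|+|\sigma|-4 .$$
This is nonnegative unless $|\mathcal E|=2$ and $|\sigma|=1$, when it equals $-1$. In that situation there are two possibilities.

- One member of $\mathcal E$ belongs to $\mathcal P$. Then the second inequality in (10) has slack at least $1$.
- Both members belong to $\mathcal T$. Then they clash, so no $\mathcal A_l$ contains both. Each contains a new point, so $\omega(\mathcal U)$ increases by at least $2$ instead of $1$.

In both, $\Phi$ does not decrease.

**Step 3: the first ear.** Since $t\ge2$, we can apply the enlargement of Step 2 to $\{T_1\}$. Call the result $\mathcal U_1$.

In Case (i), $\mathcal U_1$ is a clashing pair. It has rank $2$ and satisfies $2a(\mathcal U_1)=7+\operatorname{ex}(\mathcal U_1)$, so $\Phi(\mathcal U_1)\ge1$.

In Case (ii), $\sigma=T_1$. Then $\mathcal U_1$ has rank $|\mathcal E|$ and sums to zero, so it covers each of its points at least twice. This gives $2a(\mathcal U_1)\le3(|\mathcal E|+1)+\operatorname{ex}(\mathcal U_1)$, and hence $\Phi(\mathcal U_1)\ge|\mathcal E|-3\ge-2$.

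Repeating Step 2 until $\mathcal W$ is reached gives $\Phi(\mathcal W)\ge-2$. ∎

### A.4 Proof of Lemma 2

Sublists of $H$ are understood as subsets of its $\ell$ positions. For a nonempty sublist $Q$, let $a_Q$, $b_Q$ and $\ell_Q$ be its numbers of groups, items and positions. Define
$$\kappa^*_Q=\kappa\big(\varphi_{T_j(Q)}:j\text{ met by }Q\big).$$

**Step 1: $2\operatorname{ord}\kappa^*_Q\ge\Psi(Q)$.** Write $T_j=T_j(Q)$, $\bar a=|\bigcup_jT_j|$ and $\bar\ell=\sum_j|T_j|$. A group of $Q$ outside $\bigcup_jT_j$ occupies at least two positions that are not counted by $\bar\ell$. Since $\tau\ge\frac12$, this gives $a_Q-\bar a\le\tau(\ell_Q-\bar\ell)$. Hence
$$\Psi(Q)\le\bar a+3\tau(b_Q-1)-\tau\bar\ell .\tag{11}$$

Suppose that $b_Q=1$, and let $d$ be the size of the single set $T_j$. Then $\kappa^*_Q$ is the expected product of $d$ signs drawn without replacement from $N/2-1$ plus signs and $N/2$ minus signs. Extracting the coefficient of $y^d$ in $(1-y)(1-y^2)^{N/2-1}$ gives
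$$\kappa^*_Q=\pm\binom{N/2-1}{\lfloor d/2\rfloor}\Big/\binom{N-1}d .$$
This has order $\lceil d/2\rceil$, while (11) gives $\Psi(Q)\le d/2$.

Suppose that $b_Q\ge2$. If some $|T_j|\le2$, then $\varphi_{T_j}$ is constant, because the labels are distinct and nonzero. In that case $\kappa^*_Q=0$. Otherwise $\kappa^*_Q=(1-z)^{-b_Q}\kappa((J_{T_j})_j)$ and $\bar\ell\ge3b_Q$. Lemma 3 then gives
$$2\operatorname{ord}\kappa^*_Q\ \ge\ \bar a-1-\tfrac12(\bar\ell-3b_Q)\ \ge\ \bar a-3\tau-\tau(\bar\ell-3b_Q)\ \ge\ \Psi(Q).$$

**Step 2: $2\operatorname{ord}\kappa_H\ge\Psi(H)$.** Apply the moment–cumulant formula to the right side of (7). With one variable for each position of $H$, we obtain
$$\mathbb E\prod_{x\in H}(1+y_xX_x)=\sum_{\mathcal Q}\ \prod_{Q\in\mathcal Q}\kappa^*_Q\,y^Q ,$$
where $\mathcal Q$ ranges over families of nonempty sublists, no two of which meet a common item.

Regard the quantities $\kappa^*_Qy^Q$ as separate variables. By the factorization fact in A.2, every monomial in the logarithm involves sublists that are connected through shared items. Extracting the coefficient of $y^H$ shows that $\kappa_H$ is a linear combination, with constant coefficients, of products $\prod_Q\kappa^*_Q$ over partitions of $H$ that are connected in this sense.

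For such a partition, $\sum_Q\ell_Q=\ell$ and $\sum_Qa_Q\ge a$. Its parts can be ordered so that each part after the first shares an item with an earlier one, which gives $\sum_Q(b_Q-1)\ge b-1$. Therefore $\sum_Q\Psi(Q)\ge\Psi(H)$, and the claim follows from Step 1.

**Step 3: from order to size.** Let $z$ be complex with $|z|\le1/(4\ell^2)$. For at most $\ell$ groups we have $|R_\varnothing(z)|\ge\frac12$, and also $(1+|z|)/|1-z|\le2$. Apply (7)–(9) to a nonempty sublist $Q$, using only its own groups. Its moment is analytic on this disc and bounded by
$$2\,(\ell_Q+1)!\;2^{\ell_Q}\le(8\ell)^{\ell_Q}.$$
In the formula expressing a cumulant through moments, the absolute values of the coefficients sum to at most the number of ordered partitions of $[\ell]$, which is at most $\ell^\ell$. So $|\kappa_H(z)|\le(8\ell^2)^\ell$ on the disc.

Now apply the maximum modulus principle to $\kappa_H(z)/z^{\operatorname{ord}\kappa_H}$; if $\kappa_H$ vanishes identically there is nothing to prove. Since $N\ge4\ell^2$, Step 2 yields
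$$\kappa_H(1/N)^2\le(8\ell^2)^{2\ell}\Big(\frac{4\ell^2}N\Big)^{\Psi(H)}.$$
Finally, $\Psi(H)\le3\ell$ because $a,b\le\ell$ and $\tau\le1$. The right side is therefore at most $(2^{12}\ell^{10})^\ell N^{-\Psi(H)}$. ∎
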